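# Third-order iterative methods near the Kantorovich limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Chebyshev–Halley methods, with parameter $\alpha$, for an equation $F(x)=0$ in Banach spaces when $F''$ is bounded, and we ask how close the Kantorovich number $a$ may come to $1/2$. For $0\le\alpha\le1$ we prove convergence under a logarithmic Dini-type condition on the modulus of continuity of $F''$, which need not tend to zero. In particular, if $F''$ has a small normalized Lipschitz constant $\lambda$, a margin $1-2a$ exponentially small in $1/\lambda$ is enough. For the super-Halley method and concave moduli, the condition is optimal up to an absolute constant. When only the bound on $F''$ is known, we determine the exact threshold for $a$ over real Banach spaces for every real $\alpha$. For the Chebyshev method it lies between $0.433$ and $0.434$, whereas the earlier sufficient bound was $0.32664\ldots$

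*Keywords:* Nonlinear equations in Banach spaces; Third-order method; Recurrence relations; Kantorovich condition; Modulus of continuity

*AMS classification:* 47J25; 65J15

## 1. Introduction

Let $F$ be a nonlinear operator between Banach spaces $X$ and $Y$, and let $\Gamma_0=F'(x_0)^{-1}$. Kantorovich's theorem [9] says that Newton's method solves $F(x)=0$ if $\|\Gamma_0F''(x)\|\le K$ on a large enough ball, $\|\Gamma_0F(x_0)\|\le\eta$ and $a=K\eta\le1/2$. It is natural to ask how much of this range survives when a third-order method is used instead.

The classical third-order methods belong to the family

$$x_{n+1}=x_n-\Big(I+\tfrac12L_F(x_n)[I-\alpha L_F(x_n)]^{-1}\Big)F'(x_n)^{-1}F(x_n),\tag{1}$$

where $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$; see [5]. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods.

Two kinds of results are relevant here. In the first, $F''$ satisfies a Lipschitz condition [2, 5, 7, 8], a majorant condition [10], a Hölder condition [13] or a general continuity condition [14]; see also [1]. Suppose that $\Gamma_0F''$ has Lipschitz constant $\lambda K^2$, with $\lambda$ small. The criteria in terms of $a$ and $\lambda$ known to us require a margin $1-2a$ at least of the order of $\lambda$. A typical requirement is that $\lambda t^3/6+t^2/2-t+a$ have a positive root.

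In the second kind, $F''$ is merely bounded. Gutiérrez and Hernández [6] proved convergence for $a\le0.32664\ldots$ and $0\le\alpha\le h(a)$, with an explicit function $h$. For $\alpha=0,\frac12,1$ this allows $a$ up to $0.326\ldots$, $0.310\ldots$ and $0.292\ldots$, respectively. Related results for individual methods are in [4, 8].

We improve both kinds of results with one system of recurrence relations. Let $\omega$ be the normalized modulus of continuity of $F''$, and let $P$ be the least integer with $2^P\sqrt{1-2a}\ge2$. For $0\le\alpha\le1$ we show that (1) converges if

$$D(a,\omega):=(P+3)\sum_{n=0}^{P-1}\omega(2^{-n})\le\frac1{20}.\tag{2}$$

In the Lipschitz case this replaces a margin of order $\lambda$ by one of order $e^{-c/\lambda}$. For $\alpha=1$ and every concave $\omega$, condition (2) is optimal apart from the constant. For operators about which only $K$ and $\eta$ are known, we find for every real $\alpha$ the exact threshold $a^*(\alpha)$. The resulting region strictly contains that of [6].

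The estimates in [6] follow the residuals $F(x_n)$ from one step to the next. We follow instead the distance from $x_n$ to an auxiliary sequence which obeys Kantorovich's majorant and does not use $F''$.

## 2. Recurrence relations

Let $X,Y$ be real Banach spaces; complex spaces may be regarded as real. Let $F:\Omega_0\to Y$ be twice Fréchet differentiable on an open convex set $\Omega_0\subseteq X$, and suppose that $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(Y,X)$ exists at some $x_0\in\Omega_0$. Our hypotheses, for $x,y\in\Omega_0$, are

- (i) $\|\Gamma_0F''(x)\|\le K$;
- (ii) $\|\Gamma_0F(x_0)\|\le\eta$, where $0<a=K\eta<1/2$;
- (iii) $\|\Gamma_0[F''(x)-F''(y)]\|\le K\omega(K\|x-y\|)$, where $\omega:[0,\infty)\to[0,2]$ is nondecreasing.

Condition (iii) follows from (i) if $\omega\equiv2$. The bounds $\|F''(x)\|\le k$ and $\|\Gamma_0\|\le B$ of [6] give (i) with $K=kB$.

The method is unaffected by replacing $F$ with $x\mapsto K\Gamma_0F(x_0+x/K)$. In the convergence proofs we therefore take $X=Y$, $x_0=0$, $F'(0)=I$ and $K=1$.

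Put
$$f(t)=\tfrac12t^2-t+a,\qquad\Delta=\sqrt{1-2a},\qquad t^*=1-\Delta.$$
Fix an integer $p\ge0$. If $p>0$ we require $0\le\alpha\le1$; if $p=0$, any real $\alpha$ is allowed. Starting from $t_0=w_0=0$, define

$$M_n=1-t_n,\qquad m_n=M_n-w_n,\qquad\delta_n=\frac{f(t_n)}{M_n},$$

$$\rho_n=\frac{\delta_nw_n+w_n^2/2}{m_n},\qquad u_n=\delta_n+w_n+\rho_n,\qquad v_n=\frac{u_n^2}{2(m_n-|\alpha|u_n)}.$$

For $n\ge p$, set

$$t_{n+1}=t_n+\delta_n,\qquad w_{n+1}=\rho_n+v_n.\tag{3}$$

For $n<p$, set

$$\tau_n=\frac{\delta_n^2}{2(M_n-\alpha\delta_n)},\qquad\sigma_n=(1-\alpha)w_n+\alpha\rho_n,\qquad t_{n+1}=t_n+\delta_n+\tau_n,$$

$$w_{n+1}=\frac{\rho_n[(1-\alpha)(\delta_n+w_n)+\rho_n/2]+\sigma_n\tau_n+\omega(u_n)m_nv_n}{M_n-\alpha\delta_n-\sigma_n}.\tag{4}$$

We call the sequences *admissible* if, for every $n$,

$$m_n>0\quad\text{and}\quad m_n>|\alpha|u_n.\tag{5}$$

The denominator in (4) equals $m_n-\alpha u_n+2\alpha w_n$, so it is then positive.

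The number $\delta_n$ is the Newton increment for $f$ at $t_n$, and $\tau_n$ is at most the Newton increment at $t_n+\delta_n$. Hence $t_n<t^*$ and $t_n\uparrow t^*$. Also

$$f(t_n+\delta_n)=\tfrac12\delta_n^2,\qquad f(t_n+\delta_n+\tau_n)=(1-\alpha)\delta_n\tau_n+\tfrac12\tau_n^2.$$

Finally, write
$$r_n=t^*-t_n+w_n,\qquad R=\sup_n\max\{t_n+w_n,\ t_n+\delta_n+\rho_n\}.$$

Assume that the sequences are admissible and that $\overline B(0,R)\subseteq\Omega_0$. We shall show that (1) is well defined and construct points $y_n$, with $y_0=0$, such that

- (I) $\|y_n\|\le t_n$ and $\|F(y_n)\|\le f(t_n)$;
- (II) $\|x_n-y_n\|\le w_n$;
- (III) $\|y_{n+1}-y_n\|\le t_{n+1}-t_n$.

Statements (I) and (II) hold for $n=0$. Suppose that they hold for $n$, and omit this subscript. Since $F'$ is $1$-Lipschitz, Banach's lemma gives $\|F'(y)^{-1}\|\le1/M$ and $\|F'(x)^{-1}\|\le1/m$.

Let $\bar x=x-F'(x)^{-1}F(x)$ and $\bar y=y-F'(y)^{-1}F(y)$. Then $\|\bar y-y\|\le\delta$ and $\|F(\bar y)\|\le\delta^2/2$. From the identity

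$$F'(x)(\bar x-\bar y)=[F(y)-F(x)-F'(x)(y-x)]+[F'(y)-F'(x)](\bar y-y)$$

we get $\|\bar x-\bar y\|\le\rho$. Thus $h=\bar x-x$ has norm at most $u$, and $\|\alpha L_F(x)\|\le|\alpha|u/m<1$. So $x_{n+1}$ is defined. The correction $k=x_{n+1}-\bar x$ satisfies

$$[F'(x)+\alpha F''(x)h]k=-\tfrac12F''(x)(h,h),\tag{6}$$

whence $\|k\|\le v$.

If $n\ge p$, the choice $y_{n+1}=\bar y$ completes the induction step.

If $n<p$, put
$$A_x=(1-\alpha)F'(x)+\alpha F'(\bar x),\qquad A_y=(1-\alpha)F'(y)+\alpha F'(\bar y).$$
We have $\|I-A_y\|\le t+\alpha\delta$ and $\|A_x-A_y\|\le\sigma$. Define $y_{n+1}=\bar y+k'$, where $k'=-A_y^{-1}F(\bar y)$. For $\alpha=0$ this is the classical two-step Newton method with frozen derivative [12], and for $\alpha=1$ it is a double Newton step. We have $\|k'\|\le\tau$ and

$$F(y_{n+1})=[F(\bar y+k')-F(\bar y)-F'(\bar y)k']+(1-\alpha)[F'(\bar y)-F'(y)]k'.$$

This gives $\|F(y_{n+1})\|\le\tau^2/2+(1-\alpha)\delta\tau=f(t_{n+1})$, and (I) and (III) follow.

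To prove (II), write

$$A_x(x_{n+1}-y_{n+1})=[A_x(\bar x-\bar y)-F(\bar x)+F(\bar y)]+(A_y-A_x)k'+[F(\bar x)+A_xk].$$

Integrating $A_x-F'$ along the segment from $\bar y$ to $\bar x$ bounds the first term by

$$\rho\int_0^1[(1-\alpha)(\delta+w+s\rho)+\alpha(1-s)\rho]\,ds=\rho[(1-\alpha)(\delta+w)+\rho/2].$$

The second term has norm at most $\sigma\tau$. By (6), the third equals

$$[F(\bar x)-\tfrac12F''(x)(h,h)]+\alpha[F'(\bar x)-F'(x)-F''(x)h]k.$$

By (iii) and the mean value inequality, its norm is at most $\omega(u)(u^2/2+\alpha uv)=\omega(u)mv$. Since $\|A_x^{-1}\|\le1/(M-\alpha\delta-\sigma)$, we obtain (II) from (4).

All the points used lie in $\overline B(0,R)$, so the induction is complete. It remains to decide when the real sequences are admissible and $r_n\to0$.

## 3. Convergence study

We begin with a test that involves only finitely many terms.

**Lemma 3.1.** *Let $q>0$ satisfy $|\alpha|q(1+q/2)<1$ and*

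$$\Psi(q):=\frac q2\left[1+\frac{(1+q/2)^2}{1-|\alpha|q(1+q/2)}\right]<1.$$

*Suppose that $n\ge p$, that (5) holds for all indices below $n$, and that $r_n\le q\Delta/(1+q)$. Then the sequences are admissible and $r_j\to0$.*

*One may take $q/(1+q)=0.41$ for $\alpha=0$, $0.359$ for $|\alpha|\le\frac12$, and $0.31$ for $|\alpha|\le1$.*

**Proof.** We have $m_n\ge\Delta-r_n\ge r_n/q>0$. Moreover, $\delta_n\le t^*-t_n$ and $t^*-t_{n+1}=(t^*-t_n)^2/(2M_n)$. Therefore

$$t^*-t_{n+1}+\rho_n\le\frac{r_n^2}{2m_n}\le\frac q2r_n,\qquad u_n\le\Big(1+\frac q2\Big)r_n.$$

It follows that (5) holds at $n$ and that $r_{n+1}\le\Psi(q)r_n$. The argument repeats with the same $q$. In the three listed cases $\Psi(q)$ is below $0.979$, $0.996$ and $0.974$, respectively. □

The next lemma is the source of the exponentially small margin. To first order, (4) does not amplify the relative distance $w_n/M_n$, even in the limit $a\to1/2$.

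**Lemma 3.2.** *Let $0\le\alpha\le1$, assume (2), and take $p=P$. Then the sequences are admissible, $r_n\to0$ and $R<1$.*

**Proof.** Since $M_{n+1}\le M_n-\delta_n=(M_n^2+\Delta^2)/(2M_n)$, we have

$$\frac{M_n-\Delta}{M_n+\Delta}\le\Big(\frac{1-\Delta}{1+\Delta}\Big)^{2^n}\le e^{-2^{n+1}\Delta}.$$

Thus $M_n\le\Delta\coth(2^n\Delta)$, and $\delta_n=(M_n^2-\Delta^2)/(2M_n)\le\Delta/\sinh(2^{n+1}\Delta)$. As $s\coth s$ increases for $s>0$, the definition of $P$ gives

$$\delta_n\le2^{-n-1},\qquad M_n\le3\cdot2^{-n}\quad(n<P),\qquad M_P\le1.04\,\Delta.\tag{7}$$

Put $\theta_n=w_n/M_n$. We claim that if $n<P$ and $\theta_n\le1/20$, then (5) holds at $n$ and

$$\theta_{n+1}\le\frac{\theta_n}{1-5\theta_n}+4\omega(2^{-n}).\tag{8}$$

Write $\theta=\theta_n$ and $\kappa=(1+\theta)/(1-\theta)$. Since $\delta_n\le M_n/2$, we have $\rho_n\le\kappa\theta M_n/2$. By (7), $u_n\le\delta_n+0.08M_n\le2^{-n}$. We may therefore replace $\omega(u_n)$ by $\omega(2^{-n})$ in (4).

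The resulting bound for $\theta_{n+1}$ is homogeneous of degree zero in $(M_n,\delta_n,w_n)$ and increases with $\delta_n/M_n$. The same is true of $u_n/m_n$. So it suffices to take $M_n=1$ and $\delta_n=1/2$. Then $m_n\ge0.95$ and $u_n\le0.58$, which give (5) and $m_nv_n\le0.44$. Furthermore,

$$\rho_n=\frac{\kappa\theta}2,\quad\sigma_n\le\Big(1-\frac\alpha2\Big)\kappa\theta,\quad\Big(1-\frac\alpha2\Big)\tau_n=\frac18,\quad\Big(1-\frac\alpha2\Big)M_{n+1}=\frac{3-2\alpha}8.$$

Substituting, and using $\kappa\le21/19$, we find

$$\theta_{n+1}\le\frac{\kappa\theta[3-2\alpha+(4-4\alpha+\kappa)\theta]+3.52\,\omega(2^{-n})}{(3-2\alpha)(1-\kappa\theta)}\le\frac{\theta(1+\theta)(1+2\theta)}{1-2\theta-\theta^2}+4\omega(2^{-n}).$$

This proves (8), because $(1+\theta)(1+2\theta)(1-5\theta)\le1-2\theta-\theta^2$.

Now let $s_n=4\sum_{j<n}\omega(2^{-j})$. Condition (2) reads $5(P+3)s_P\le1$. Since $\theta_0=0$, induction in (8) yields

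$$\theta_n\le\frac{s_n}{1-5(n-1)s_P}\le\frac1{20},\qquad1\le n\le P.$$

By (7), $r_P\le0.04\Delta+M_P/20<0.1\Delta$, and Lemma 3.1 applies.

Finally, $t_n+w_n<1$ by (5), and $t_n+w_n\to t^*<1$. The number $t_n+\delta_n+\rho_n$ is at most $t_n+0.53M_n<1$ for $n<P$, and at most $t_{n+1}+w_{n+1}$ for $n\ge P$. Hence $R<1$. □

When $p=0$, the sequences do not involve $\omega$. Define

$$a^*(\alpha)=\sup\{a\in(0,\tfrac12):\ \text{the sequences with }p=0\text{ are admissible}\}.$$

This set contains all small $a$, by Lemma 3.1 with $n=0$. Since the right side of the recurrence for $w_{n+1}$ increases with $w_n$ and $|\alpha|$, the number $a^*(\alpha)$ is a nonincreasing function of $|\alpha|$.

**Lemma 3.3.** *Let $\alpha\in\mathbb R$, $p=0$ and $a<a^*(\alpha)$. Then the sequences are admissible, $R<1$ and $r_n\le2(a/a^*(\alpha))^{2^n}$.*

**Proof.** Choose $a'>a$ with admissible sequences, mark these with primes, and put $\gamma=a/a'$. We prove by induction that

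$$t_n\le t_n',\qquad\delta_n\le\gamma^{2^n}\delta_n',\qquad w_n\le\gamma^{2^n}w_n'.$$

These inequalities hold for $n=0$. At index $n$ they imply $m_n\ge m_n'$, $\rho_n\le\gamma^{2^{n+1}}\rho_n'$ and $u_n\le\gamma^{2^n}u_n'$. Hence (5) holds and $v_n\le\gamma^{2^{n+1}}v_n'$. The induction closes by (3) and the identity $\delta_{n+1}=\delta_n^2/(2M_{n+1})$.

Thus $r_n=\sum_{j\ge n}\delta_j+w_n\le2\gamma^{2^n}$, and we may let $a'$ approach $a^*(\alpha)$. The inequality $R<1$ follows as in Lemma 3.2. □

**Main Theorem 3.4.** *Let $F$ be as in Section 2 and satisfy (i)–(iii). Suppose that one of the following holds:*

- *(A) $0\le\alpha\le1$ and $D(a,\omega)\le1/20$, in which case we take $p=P$;*
- *(B) $\alpha\in\mathbb R$ and $a<a^*(\alpha)$, in which case we take $p=0$ and (iii) is not needed;*
- *(C) for some $p$ allowed in Section 2, the sequences are admissible and $r_n\to0$.*

*If $\overline B(x_0,R/K)\subseteq\Omega_0$, then the sequence (1) is well defined, remains in this ball, and converges to a solution $x^*\in\overline B(x_0,(1-\Delta)/K)$ of $F(x)=0$. This solution is unique in $B(x_0,(1+\Delta)/K)\cap\Omega_0$, and*

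$$\|x_n-x^*\|\le r_n/K.$$

*In cases (A) and (B) we have $R<1$. In case (B), $r_n\le2(a/a^*(\alpha))^{2^n}$.*

**Proof.** Lemmas 3.2 and 3.3 reduce (A) and (B) to (C) and give the last two assertions. Normalize as in Section 2. By (III), $y_n$ converges to a point $x^*$ with $\|x^*-y_n\|\le t^*-t_n$. By (I), $F(x^*)=0$. By (II), $\|x_n-x^*\|\le r_n\to0$.

If $y^*\in\Omega_0$ is a zero with $\|y^*\|<1+\Delta$, then

$$\Big\|I-\int_0^1F'(x^*+s(y^*-x^*))\,ds\Big\|\le\frac{\|x^*\|+\|y^*\|}2<1.$$

The integral is thus invertible. It annihilates $y^*-x^*$, so $y^*=x^*$. □

We say that (1) *breaks down* if $F'(x_n)$ or $I-\alpha L_F(x_n)$ is not invertible at some step.

**Theorem 3.5.** *Let $0<a<1/2$. In each of the following cases there is a $C^2$ operator, defined on a whole finite-dimensional real normed space, which satisfies (i) and (ii) with $K\eta=a$ and $\Gamma_0=I$, and for which (1) breaks down.*

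- *(A′) $\alpha=1$, $\omega:[0,\infty)\to[0,2]$ is nondecreasing and concave, and $D(a,\omega)\ge2^{30}$. Here the operator also satisfies (iii).*
- *(B′) $\alpha\in\mathbb R$ and $a>a^*(\alpha)$.*

The operators are constructed in Examples 2 and 3 below. We first record two special cases and a numerical illustration.

**Corollary 3.6.** *Let $\Lambda=\log_2\frac1{1-2a}$, and consider operators satisfying (i)–(iii) with $B(x_0,1/K)\subseteq\Omega_0$.*

1. *Let $\omega(t)=\min\{\lambda t,2\}$, with $0<\lambda\le2$. The methods with $0\le\alpha\le1$ converge if $\Lambda\le\frac1{20\lambda}-10$. The super-Halley method can break down if $\Lambda\ge2^{31}/\lambda$.*
2. *Let $\omega\equiv\omega_0\in(0,2]$. The methods with $0\le\alpha\le1$ converge if $\Lambda\le(5\omega_0)^{-1/2}-8$. The super-Halley method can break down if $\Lambda\ge2^{16}\omega_0^{-1/2}$.*

**Proof.** We have $\Lambda/2<P<\Lambda/2+2$. In the first case $\lambda P\le D\le2\lambda(P+3)$, and in the second $\omega_0P^2\le D\le\omega_0(P+2)^2$. Apply the two theorems. □

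**Example 1.** Table 1 lists terms of the recurrence with $p=0$. Together with Lemmas 3.1 and 3.3, it shows that

$$0.433\le a^*(0)\le0.434,\qquad0.404\le a^*(\tfrac12)\le0.405,\qquad0.370\le a^*(1)\le0.371.$$

*Table 1. Recurrence relations with $p=0$*

| $\alpha$ | Bound in [6] | $a$ | $w_1$ | $w_2$ | $w_3$ | Outcome |
|---|---|---|---|---|---|---|
| 0 | 0.326… | 0.433 | 0.0937 | 0.1378 | 0.1503 | $r_4<0.409\Delta$ |
| 0 | | 0.434 | 0.0942 | 0.1400 | 0.1593 | $m_6<0$ |
| 1/2 | 0.310… | 0.404 | 0.1023 | 0.1480 | 0.1563 | $r_3<0.358\Delta$ |
| 1/2 | | 0.405 | 0.1028 | 0.1511 | 0.1700 | $m_5<0$ |
| 1 | 0.292… | 0.370 | 0.1087 | 0.1508 | 0.1480 | $r_3<0.291\Delta$ |
| 1 | | 0.371 | 0.1094 | 0.1552 | 0.1689 | $m_4<u_4$ |

When $\omega$ is known, running the recurrence can give much more than (2). Take $\alpha=0$, $\omega(t)=\min\{t/2,2\}$, $a=0.499$ and $p=4$. Then $w_1,\dots,w_4$ are approximately $0.0311$, $0.0253$, $0.0194$, $0.0121$, and $r_4<0.3\Delta$. By Lemma 3.1, case (C) holds. In contrast, the cubic majorant $t^3/12+t^2/2-t+a$ has a positive root only if $a<0.438$.

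The remaining examples share a common setting. The space has a basis $e_j,g_j^+,g_j^-$, $0\le j\le J$, and carries the $\ell^1$ norm. We call $j$ the *level*, and interpret vectors of level above $J$ as zero. The norm of a bilinear map on this space is the largest norm of its values on pairs of basis vectors. Our products are modelled on the description of Newton iterates by the Strahler numbers of trees [3, 11].

We also use the following *extension*. Let $x_0=0$, $F'(0)=I$ and $K\ge1$. Suppose that $\|x_n\|\ge1$ for some $n$, or that $\alpha=1$ and $\|\bar x_n\|\ge1$. Choose a functional $\ell$ of norm at most $1$ that equals $1$ at this point, and put

$$\widetilde F(x,s)=(F(x),\ s-\ell(x)s),\qquad\|(x,s)\|=\|x\|+|s|.$$

Then $\widetilde F$ satisfies (i)–(iii) with the same data. As long as they are defined, its iterates from the origin are $(x_j,0)$. At step $n$ the vector $(0,1)$ is annihilated by $\widetilde F'(x_n,0)$ in the first case, and by the operator on the left of (6) in the second. So the method breaks down for $\widetilde F$.

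**Example 2 (proof of (A′)).** Since $2^{30}\le D\le2P(P+3)$, we have $P\ge2^{14}$. Monotonicity and concavity of $\omega$ give

$$\sum_{j\text{ even},\ 0\le j\le P/2}\tfrac12\omega(2^{-j-7})\ \ge\ 2^{-10}\sum_{j=0}^{P-1}\omega(2^{-j})\ \ge\ \frac{2^{11}}P.$$

We can therefore choose numbers $\varepsilon_j$, vanishing unless $j$ is even and $0\le j\le P/2$, such that

$$0\le\varepsilon_j\le\tfrac12\omega(2^{-j-7}),\qquad\sum_j\varepsilon_j=\frac{2^{11}}P\le\frac18.$$

Define $\varphi_j$ by $\varphi_j(0)=\varphi_j'(0)=0$ and $\varphi_j''(s)=\varepsilon_j\max\{0,1-2^{j+7}|s|\}$. For $s\ge0$,

$$0\le\varphi_j(s)\le\tfrac12\varepsilon_j\min\{s^2,\ 2^{-j-7}s\}.\tag{9}$$

*The operator.* Take $J=P-3$. Define a symmetric bilinear product, for signs $s,t$, by

$$e_j\cdot e_j=e_{j+1},\qquad e_j\cdot g_j^s=g_{j+1}^s,\qquad g_j^s\cdot g_j^t=g_{j+1}^{-st},$$

$$e_j\cdot g_{j+1}^s=e_{j+1},\qquad g_j^s\cdot g_{j+1}^t=\tfrac12(g_{j+1}^++g_{j+1}^-).$$

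In all other cases the product of two basis vectors is the one of higher level.

Let $E_j$ be the $e_j$-coordinate of $x$. Let $G_j$ and $W_j$ be the sum and the difference of its $g_j^+$- and $g_j^-$-coordinates, and put $S_j=\sum_{i<j}(E_i+G_i)$. Set

$$F(x)=x-ae_0-\tfrac12x\cdot x-\sum_j\Big[\tfrac12\varepsilon_jE_j^2(e_{j+2}-e_{j+1})+\varphi_j(E_j)(g_{j+2}^+-e_{j+2})\Big].$$

Then $F'(0)=I$ and $\|F(0)\|=a$. On each pair of basis vectors, $-F''(x)$ is a convex combination of basis vectors, so (i) holds with $K=1$. By monotonicity and concavity of $\omega$,

$$\|F''(x)-F''(y)\|\le\max_j2\varepsilon_j\min\{1,2^{j+7}\|x-y\|\}\le\omega(\|x-y\|).$$

The $E$-, $G$- and $W$-components of $F(x)$ at level $0$ are $E_0-a$, $G_0$ and $W_0$. At level $j+1$ they are

$$\begin{aligned}
&(1-S_{j+1})E_{j+1}-E_jG_{j+1}-\tfrac12(1-\varepsilon_j)E_j^2-\tfrac12\varepsilon_{j-1}E_{j-1}^2+\varphi_{j-1}(E_{j-1}),\\
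&(1-S_j-G_j)G_{j+1}-E_jG_j-\tfrac12G_j^2-\varphi_{j-1}(E_{j-1}),\\
&(1-S_j)W_{j+1}-E_jW_j+\tfrac12W_j^2-\varphi_{j-1}(E_{j-1}).
\end{aligned}\tag{10}$$

*The solution.* We solve $F(x^*)=0$ level by level, and mark the coordinates of $x^*$ with stars. Write $N_j=1-S_j^*$ and $d_j=E_j^*+G_j^*$. Add the first two lines of (10), and use $d_0=a$ and $f(S_{j+1}^*)=f(S_j^*)-N_jd_j+d_j^2/2$. Induction gives

$$N_jd_j=f(S_j^*)-\tfrac12\varepsilon_{j-1}(E_{j-1}^*)^2,\qquad f(S_{j+1}^*)\ge\tfrac12d_j^2.$$

In particular, $d_j$ is at most the Newton increment for $f$ at $S_j^*$, so $S_{j+1}^*<t^*$. The coefficients of the new unknowns in (10) thus remain positive, and the induction continues. By (9) and (10), it also gives $E_j^*\ge0$ and $|W_j^*|\le G_j^*$.

Consequently $(1-\varepsilon_{j-1})f(S_j^*)\le N_jd_j\le f(S_j^*)$. Since $f(S_j^*)=(N_j^2-\Delta^2)/2$, we obtain $N_j\ge2^{-j}$ and

$$\tfrac12(1-\varepsilon_{j-1}-4^j\Delta^2)\le d_j/N_j\le\tfrac12.$$

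Put $\pi_j=d_j/N_{j+1}$. Then $1-2\varepsilon_{j-1}-2\cdot4^j\Delta^2\le\pi_j\le1$. As $\Delta<2^{2-P}$, we have $\sum_{j<J}4^j\Delta^2\le1/12$. Therefore

$$d_j\ge\tfrac38N_j\quad(j<J),\qquad\prod_{j<J}\pi_j\ge\tfrac12.\tag{11}$$

*The iterates.* We may assume that the method does not break down for $F$ itself. By (6) with $\alpha=1$, the passage $x_n\to\bar x_n\to x_{n+1}$ consists of two Newton steps for the quadratic Taylor polynomial $T_n$ of $F$ at $x_n$. This property of the super-Halley method is well known; compare [7].

Write $z_{2n}=x_n$ and $z_{2n+1}=\bar x_n$. We claim that, for $j\le J$, the point $z_j$ agrees with $x^*$ below level $j$, has $E_j=0$, and vanishes above level $j$. We claim also that $\beta_j=W_j(z_j)$ satisfies $\beta_0=0$ and

$$N_j\beta_{j+1}=(E_j^*-W_j^*)\beta_j+\tfrac12\beta_j^2+\tfrac12\varepsilon_{j-1}(E_{j-1}^*)^2,\qquad j<J.\tag{12}$$

Assume the claim up to $j\in\{2n,2n+1\}$. To obtain $T_n$ from $F$, replace $\varphi_i$ by its quadratic Taylor polynomial at $E_i^*$ when $i\le2n-2$, and replace $\varphi_i(s)$ by $\varepsilon_is^2/2$ when $i\ge2n-1$. For $i=2n-1$ both functions are zero. Hence the components of $T_n$ of level at most $2n+1$ vanish at $x^*$.

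The Jacobian $T_n'(z_j)$ is invertible and block triangular by levels, so its diagonal blocks are invertible. The equations of each level are affine in the coordinates of that level. The Newton step from $z_j$ therefore leaves the levels below $j$ unchanged and gives level $j$ the values of $x^*$.

For $T_n$, the last two terms in the first line of (10) cancel. Linearizing that line at $z_j$ thus gives $E_{j+1}=0$. Linearizing the third line gives (12). At each level above $j+1$, the linearized equations are homogeneous and involve only that level, so its coordinates stay zero. This proves the claim.

*Escape from the unit ball.* Put

$$\theta_j=\frac{\beta_j}{N_j},\qquad\vartheta_j=\frac{\theta_j}{\pi_0\cdots\pi_{j-1}},\qquad\gamma_j=\frac{G_j^*}{N_j},\qquad\mu_j=\frac{\varepsilon_{j-1}(E_{j-1}^*)^2}{2N_jN_{j+1}},$$

with $\mu_0=0$. Suppose that $\theta_j<1$ for all $j\le J$. We show by induction that

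$$\vartheta_j\ge\sum_{i<j}\mu_i\ge16\gamma_j.\tag{13}$$

All three quantities vanish for $j=0$. Assume (13) up to some $j<J$. By (11), for $i\le j$ we have $\gamma_i\le\theta_i/8<1/8$, and hence $E_i^*\ge N_i/4\ge2^{-i-2}$. Together with (9), this gives

$$\mu_j\ge\frac{\varepsilon_{j-1}}{32},\qquad\varphi_{j-1}(E_{j-1}^*)\le\frac{N_jN_{j+1}\mu_j}{32}.$$

Since $G_j^*\le d_j\le N_j/2$, the second line of (10) yields $G_{j+1}^*\le G_j^*/2+2\varphi_{j-1}(E_{j-1}^*)/N_j$. Thus $\gamma_{j+1}\le\gamma_j+\mu_j/16$.

On the other hand, (12) and the inequality $E_j^*-W_j^*\ge d_j-2G_j^*$ give

$$\theta_{j+1}\ge\pi_j\theta_j+\frac{N_j}{N_{j+1}}\theta_j\Big(\frac{\theta_j}2-2\gamma_j\Big)+\mu_j\ge\pi_j\theta_j+\frac{\theta_j^2}4+\mu_j.$$

By (11), it follows that

$$\vartheta_{j+1}\ge\vartheta_j+\vartheta_j^2/16+\mu_j.\tag{14}$$

This completes the induction.

For $j_0=\lfloor P/2\rfloor+2$, (13) gives $\vartheta_{j_0}\ge\frac1{32}\sum_j\varepsilon_j=64/P$. Since $\vartheta_j<2$, (14) implies $1/\vartheta_{j+1}\le1/\vartheta_j-1/18$ for $j_0\le j<J$. Hence

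$$0<\frac1{\vartheta_J}\le\frac P{64}-\frac{P/2-5}{18}<0,$$

a contradiction. So $\theta_j\ge1$ for some $j\le J$, and then $\|z_j\|\ge S_j^*+\beta_j\ge1$. The extension $\widetilde F$ proves (A′). □

**Example 3 (proof of (B′)).** Choose $a'\in(a^*(\alpha),a)$ and form the sequences for $a'$ with $p=0$. Let $n$ be the first index at which (5) fails, and take $J=n+1$. Define a new symmetric product by

$$e_j\cdot e_j=e_{j+1},\qquad e_j\cdot g_j^s=g_{j+1}^+,\qquad g_j^s\cdot g_j^t=-g_{j+1}^+.$$

For basis vectors of different levels, the product is the one of higher level. The quadratic operator $Q(x)=x-a'e_0-\frac12x\cdot x$ has $\|Q''\|=1$. For $j\le n$, put

$$x_j=\sum_{i<j}\delta_ie_i+\zeta_j,\qquad\zeta_0=0,\qquad\zeta_j=\rho_{j-1}g_j^++v_{j-1}g_j^-\quad(j\ge1).$$

These points are distinct, and $\|x_j\|=t_j+w_j$. Induction gives $Q(x_j-\zeta_j)=-M_j\delta_je_j$, so

$$Q(x_j)=-M_j\delta_je_j+M_j\zeta_j+\tfrac12w_j^2g_{j+1}^+.$$

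Suppose that $m_j>0$. The matrix $Q'(x_j)$ is triangular with diagonal entries at least $m_j$, and it acts on level $j+1$ as multiplication by $m_j$. Substitution shows that the Newton correction at $x_j$ is

$$h_j=\delta_je_j-\zeta_j+\rho_jg_{j+1}^+.$$

Let $\ell_j$ be the functional equal to $1$ on $e_j$ and $g_{j+1}^+$, to $-1$ on $g_j^\pm$, to $\operatorname{sgn}\alpha$ on $g_{j+1}^-$, and to $0$ on the other basis vectors. Then $\ell_j(h_j)=u_j$. The symmetric map

$$B_j(y,z)=-\ell_j(y)\ell_j(z)\,g_{j+1}^-$$

has norm $1$ and satisfies

$$[Q'(x_j)+\alpha B_jh_j]g_{j+1}^-=(m_j-|\alpha|u_j)g_{j+1}^-,\qquad-\tfrac12B_j(h_j,h_j)=\tfrac12u_j^2g_{j+1}^-.$$

Hence, for $j<n$, equation (6) with $B_j$ as second derivative has the solution $k=v_jg_{j+1}^-$, and the step leads from $x_j$ to $x_{j+1}$.

There are two possibilities at index $n$. If $m_n\le0$, then $\|x_n\|\ge1$, and we set $B_n=Q''$. If $0<m_n\le|\alpha|u_n$, we multiply $B_n$ by $m_n/(|\alpha|u_n)\le1$, which makes the operator in (6) singular.

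It remains to realize the $B_j$ as second derivatives. We use a standard logarithmic cutoff. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_\epsilon(x)=\chi(\epsilon\ln|x|)$ and $\chi_\epsilon(0)=1$, where $|\cdot|$ is the Euclidean norm. Define

$$F(x)=Q(x)+\tfrac12\sum_{j=0}^n\chi_\epsilon(x-x_j)\,(B_j-Q'')(x-x_j,x-x_j).$$

For small $\epsilon$ the supports are disjoint. Then $F$ and $F'$ agree with $Q$ and $Q'$ at each $x_j$, while $F''(x_j)=B_j$.

The first two derivatives of $\chi_\epsilon$ are $O(\epsilon/|x|)$ and $O(\epsilon/|x|^2)$. So $F''(x)$ is, uniformly in $x$, within $O(\epsilon)$ of a convex combination of $Q''$ and one $B_j$. For small $\epsilon$, conditions (i) and (ii) therefore hold with $K=a/a'$ and $\eta=a'$. The method breaks down for $F$ or for its extension $\widetilde F$. □

## 4. Final remarks

Case (B) strictly improves the convergence region of [6] for every $\alpha\ge0$. To see this, take $p=0$. Then $u_n+v_n=\delta_n+w_n+w_{n+1}$, and direct calculation gives

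$$m_{n+1}u_{n+1}=m_nv_n+\tfrac12(\delta_n+w_n)^2+(w_n-\delta_n)w_{n+1}-\tfrac12w_{n+1}^2.$$

Consequently,

$$m_{n+1}\ge m_n-u_n-v_n,\qquad m_{n+1}u_{n+1}\le m_nv_n+\tfrac12(u_n+v_n)^2.$$

The recurrences of [6] are these two relations with equality, where $1/a_n$, $ab_n$ and $ad_n$ stand in place of $m_n$, $u_n$ and $u_n+v_n$. In the region considered there, those sequences satisfy (5) and $d_n\to0$. By induction our sequences are then admissible, and $w_n\le u_n\le ab_n\to0$. So the test of Lemma 3.1 holds with strict inequality at some index. By continuity it also holds for a slightly larger $a$, and thus $a<a^*(\alpha)$.

Corollary 3.6 shows that smoothness of $F''$ does not restore the full Kantorovich range for the super-Halley method. However small the Lipschitz constant $\lambda>0$ is, the method can break down with $a<1/2$. The loss, though, is only exponentially small in $1/\lambda$.

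Several questions are not settled here. We have not decided the endpoint $a=a^*(\alpha)$. Condition (2) is proved optimal in order only for $\alpha=1$, and we have not tried to optimize the constants $1/20$ and $2^{30}$. Finally, the counterexamples use $\ell^1$ norms in dimensions that depend on the data, so larger regions may be valid in Hilbert spaces or in a fixed dimension.

## References

[1] S. Amat, S. Busquier, Third-order iterative methods under Kantorovich conditions, J. Math. Anal. Appl. 336 (2007) 243–261.

[2] V. Candela, A. Marquina, Recurrence relations for rational cubic methods I: The Halley method, Computing 44 (1990) 169–184; II: The Chebyshev method, Computing 45 (1990) 355–367.

[3] J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, J. ACM 57 (2010), Article 33.

[4] J.A. Ezquerro, M.A. Hernández, Fewer convergence conditions for the Halley method, Z. Anal. Anwend. 25 (2006) 249–255.

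[5] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[6] J.M. Gutiérrez, M.A. Hernández, Third-order iterative methods for operators with bounded second derivative, J. Comput. Appl. Math. 82 (1997) 171–183.

[7] J.M. Gutiérrez, M.A. Hernández, An acceleration of Newton's method: super-Halley method, Appl. Math. Comput. 117 (2001) 223–239.

[8] M.A. Hernández, M.A. Salanova, Modification of the Kantorovich assumptions for semilocal convergence of the Chebyshev method, J. Comput. Appl. Math. 126 (2000) 131–143.

[9] L.V. Kantorovich, G.P. Akilov, Functional Analysis, 2nd ed., Pergamon Press, Oxford, 1982.

[10] Y. Ling, X. Xu, Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle, arXiv:1212.0719.

[11] C. Pivoteau, B. Salvy, M. Soria, Algorithms for combinatorial systems: well-founded systems and Newton iterations, arXiv:1109.2688.

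[12] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Pitman, Boston, 1984.

[13] M. Prashanth, D.K. Gupta, Recurrence relations for super-Halley's method with Hölder continuous second derivative in Banach spaces, Kodai Math. J. 36 (2013) 119–136.

[14] M. Prashanth, D.K. Gupta, S. Singh, Semilocal convergence for the super-Halley method, Sib. Zh. Vychisl. Mat. 17 (2014) 83–99 (in Russian).
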